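# When better filters hurt: linear quadratic systems with a partially observed major agent and non-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-horizon linear quadratic system with one major agent and $n$ minor agents is studied, under independent noise with zero mean and finite variance. When the major agent's state is observed exactly, it is known that replacing the LLMS (linear least mean squares) estimates in the best linear strategy by MMSE (minimum mean squared error) estimates yields the optimal strategy. We determine how much this replacement can cost when that state is observed in noise.

Over all systems whose cost couples minor agents only along the edges of a graph $G$, the worst-case ratio of the new cost to the old is exactly $\max\{1,(\vartheta-1)^2\}$, where $\vartheta$ is the Lovász number of the complement of $G$. Hence the replacement is harmless for all such systems if and only if $G$ is bipartite. A suitable blend of the two estimates is harmless on every graph.

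Retuning the gains does not remove the difficulty. For every non-Gaussian scalar law with zero mean and finite variance, there are systems with that sensor noise in which every strategy linear in the minor agents' MMSE state estimates is worse than the best linear strategy by a factor of order at least $n$.

## I. Introduction

Controllers for teams of vehicles are often designed from second moments, with a Kalman filter at each agent. If the sensors turn out to produce outliers, the obvious repair is to install Bayesian filters and keep the gains. For a single controller this repair is optimal, whatever the noise law.

Afshari and Mahajan [1] proved that it is also optimal in a decentralized system with a major agent and several minor agents, under arbitrary cost coupling. In their model every agent sees the major agent's state without noise. We give the major agent a noisy sensor and ask a more basic question: is the repaired controller at least as good as the linear controller it replaces?

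Earlier work on a noisily observed major agent mostly concerns Gaussian noise or linear strategies. With Gaussian noise, linear strategies are optimal [2], [3]. Their structure is known for one minor agent [4], [5], for several minor agents [6], and for multitree networks [7]. The results in [6], [7] exclude cost coupling between the minor agents. Mean-field games with a partially observed major agent are treated in [8], and recent work on delayed sharing [9] improves strategies within the linear class. For non-Gaussian models, Lessard and Nayyar [4, Sec. 4.3] observe that the common information approach leads to beliefs about beliefs. We know of no earlier comparison between the best linear strategy and its MMSE version in this setting.

We first express the best linear strategy through LLMS estimates, for arbitrary cost coupling (Theorem 1). We then show the following.

- The worst-case effect of passing to MMSE estimates is determined by the Lovász number of the complement of the cost-coupling graph (Theorem 2). With one or two minor agents the cost never increases. With $n\ge3$ fully coupled minor agents, the worst-case factor is $(n-1)^2$. The theorem also gives the exact factor for blended estimates, and under a bound on the dependence between the agents' filter corrections.
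- A blend with an explicit weight never increases the cost. It recovers a fraction of the gap between the best linear and the optimal cost that is bounded below uniformly over noise laws (Theorem 3).
- For every non-Gaussian scalar sensor noise with zero mean and finite variance, there are systems in which every choice of gains on the MMSE state estimates loses a factor of order at least $n$ against the best linear strategy (Theorem 4).

The proofs start from static reduction and completion of squares, as in [1]. The main observation is that the change of filters amounts to simultaneous best responses by the minor agents, followed by a correction based on common information. Simultaneous best responses form a block Jacobi step. Bounds on such steps through sums of projections are classical [10], as is the eigenvalue formula for $\vartheta$ [11]. Our contribution is to identify this step inside the controller and to show that its worst case occurs at a best linear strategy.

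Theorem 4 rests on a characterization of the Gaussian law. Known characterizations assume that the MMSE estimator is linear in the observation; see [12]. We assume only that its conditional mean given the signal is linear. A related drawback of averaging conditional expectations is known for probability forecasts [13].

### A. Notation

We write $y(s{:}t)=\operatorname{vec}(y(s),\dots,y(t))$ and $|x|_M^2=x^\top Mx$. For random vectors, $\langle x,y\rangle=\mathbb E[x^\top y]$ and $\|x\|^2=\langle x,x\rangle$. The entrywise product of vectors is $a\circ b$, and $\mathbf 1$ is the all-ones vector. Constant random variables count as Gaussian.

## II. Model and problem formulation

### A. Problem formulation

*1) System dynamics.* Agent $0$ is the major agent, $N=\{1,\dots,n\}$ indexes the minor agents, and $N_0=N\cup\{0\}$. Over a horizon $T$,

$$
\begin{aligned}
x_0(t+1)&=A_{00}x_0(t)+B_{00}u_0(t)+w_0(t),\\
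x_i(t+1)&=A_{ii}x_i(t)+A_{i0}x_0(t)+B_{ii}u_i(t)+B_{i0}u_0(t)+w_i(t),&&i\in N,\\
y_i(t)&=C_{ii}x_i(t)+v_i(t),&&i\in N_0 .
\end{aligned}
$$

In stacked form, $x(t+1)=Ax(t)+Bu(t)+w(t)$. The model of [1] is the case $C_{00}=I$, $v_0=0$. We call $x_i(1)$, $w_i(\cdot)$ and $v_i(\cdot)$ the *primitive variables* of agent $i$. The following holds throughout.

**Assumption 1.** The vectors $x_i(1)$, $w_i(t)$, $v_i(t)$, over all $i\in N_0$ and all $t$, are mutually independent, with zero mean and finite variance.

*2) Information structure.* The agents know

$$
I_0(t)=\{y_0(1{:}t),u_0(1{:}t-1)\},\qquad I_i(t)=I_0(t)\cup\{y_i(1{:}t),u_i(1{:}t-1)\}.
$$

*3) Admissible control strategies.* A strategy $g$ chooses each $u_i(t)$ as a measurable function of $I_i(t)$ with finite second moment. It is called *linear* if these functions are affine. Strategies that produce the same actions almost surely are identified.

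A strategy is *certainty equivalent* if

$$
u_i(t)=c_i(t)+F_i(t)\,\mathbb E[x(1{:}t)\mid I_i(t)],\qquad i\in N,
$$

where $c_i(t)$ is any function of $I_0(t)$ and $F_i(t)$ is a deterministic matrix. Both may depend on the noise laws. The optimal strategy in [1] is of this kind.

*4) System performance.* With $Q,Q_T\succeq0$ and $R\succ0$, the cost is

$$
J(g)=\mathbb E\Big[\sum_{t=1}^{T-1}\big(|x(t)|_Q^2+|u(t)|_R^2\big)+|x(T)|_{Q_T}^2\Big].
$$

Let $J^*$ and $J_A^*$ be its infima over all strategies and over linear strategies. The *coupling graph* has vertex set $N$. Distinct $i,j$ are adjacent if at least one of $Q_{ij}$, $R_{ij}$, $[Q_T]_{ij}$ is nonzero. Coupling with the major agent is unrestricted.

**Problem 1.** Express the best linear strategy through LLMS state estimates and replace them by MMSE estimates. Find the worst-case ratio of the resulting cost to $J_A^*$.

**Problem 2.** Determine for which sensor noise laws a certainty equivalent strategy, with freely chosen gains, can always match $J_A^*$.

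### B. Roadmap of the solution approach

Section III computes two kinds of best response and introduces a family of scalar systems. Section IV uses the best responses to obtain upper bounds and the scalar family to show that the worst-case bound is sharp. Section V uses the same family to answer Problem 2 for scalar laws.

## III. Preliminary results

### A. Static reduction

Define the control-free processes

$$
x^s(1)=x(1),\qquad x^s(t+1)=Ax^s(t)+w(t),\qquad y_i^s(t)=C_{ii}x_i^s(t)+v_i(t).
$$

Let $I_0^s(t)=y_0^s(1{:}t)$ and $I_i^s(t)=(y_0^s(1{:}t),y_i^s(1{:}t))$. The next lemma is the standard reduction of [3], also used in [1].

**Lemma 1.** Strategies correspond one-to-one to square-integrable processes $u$ in which each $u_i(t)$ is a function of $I_i^s(t)$. Under any strategy, $I_i(t)$ and $I_i^s(t)$ are functions of each other. For linear strategies, both statements hold with affine functions.

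*Proof.* The difference $x_0(t)-x_0^s(t)$ is linear in $u_0(1{:}t-1)$. The difference $x_i(t)-x_i^s(t)$ is linear in $u_0(1{:}t-1)$ and $u_i(1{:}t-1)$. So $I_i^s(t)$ is a linear function of $I_i(t)$ that does not depend on the strategy. Conversely, given the strategy, the actions and observations in $I_i(t)$ are recovered from $I_i^s(t)$ by induction on $t$. ∎

We therefore identify a strategy with its process $u$. Write $\mathbb E_{i,t}$ for conditional expectation given $I_i^s(t)$, and $\mathbb L_{i,t}$ for orthogonal projection onto the affine functions of $I_i^s(t)$. These give the MMSE and LLMS estimates. A variable at time $t$ is *common* if it is a function of $I_0^s(t)$.

### B. Completion of squares

Let $S^c(T)=Q_T$ and

$$
\begin{aligned}
\Delta^c(t)&=R+B^\top S^c(t+1)B,\qquad L^c(t)=\Delta^c(t)^{-1}B^\top S^c(t+1)A,\\
S^c(t)&=Q+A^\top S^c(t+1)A-L^c(t)^\top\Delta^c(t)L^c(t).
\end{aligned}
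$$

Let $L_i^c(t)$ be block row $i$ of $L^c(t)$. Define $S_i^\ell,\Delta_i^\ell,L_i^\ell$ by the same recursion with data $A_{ii},B_{ii},Q_{ii},R_{ii},[Q_T]_{ii}$. These are the Riccati recursions of [1].

**Lemma 2.** For any strategy $u$, a unique common process $c$ minimizes $J(u+c)$. The strategy $\bar u=u+c$ and its state $\bar x$ satisfy

$$
\mathbb E_{0,t}\bar u(t)=-L^c(t)\,\mathbb E_{0,t}\bar x(t).
$$

If $u$ is linear and $c(t)$ is restricted to affine functions of $I_0^s(t)$, the same holds with $\mathbb L_{0,t}$.

**Lemma 3.** Fix $i\in N$ and the strategies of all other agents. There are vectors $\theta_i(t)$, not depending on $u_i$, such that the unique best response of agent $i$ is given recursively by

$$
u_i(t)=-\mathbb E_{i,t}\big[L_i^\ell(t)x_i(t)+\theta_i(t)\big].
$$

The unique best linear response is obtained with $\mathbb L_{i,t}$ in place of $\mathbb E_{i,t}$.

Each $\theta_i(t)$ is a linear function of $w_i(t{:}T-1)$ and of $x_j(t{:}T)$, $u_j(t{:}T-1)$, where $j$ ranges over $0$ and the neighbors of $i$. Its coefficients depend only on the system matrices.

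See Appendix A for both proofs.

### C. The cost as a squared norm

Let $z(u)$ stack the vectors $Q^{1/2}x(t)$ and $R^{1/2}u(t)$ for $t<T$, together with $Q_T^{1/2}x(T)$. Then

$$
J(u)=\|z(u)\|^2,\qquad z(u)=z(0)+\mathcal Tu,
$$

where $\mathcal T$ is a deterministic matrix. It is injective because $R\succ0$.

For $i\in N_0$, let $\mathcal U_i$ be the image under $\mathcal T$ of the strategies in which only agent $i$ has a nonzero action. Let $\mathcal U_c\supseteq\mathcal U_0$ be the image of the common processes. These are closed subspaces, with orthogonal projections $\Pi_i$ and $\Pi_c$. A best response of agent $i$ sends $z$ to $(I-\Pi_i)z$. The correction in Lemma 2 sends $z$ to $(I-\Pi_c)z$.

### D. A family of scalar systems

Take $T=3$ and parameters $\rho\in[0,1]$, $a\in\mathbb R^n$, $\sigma,\varepsilon>0$, and an $n\times n$ matrix $W\succeq0$ with unit diagonal. Let

$$
\begin{aligned}
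x_0(t+1)&=0,& y_0(t)&=x_0(t)+v_0(t),\\
x_i(t+1)&=a_ix_i(t)+\sqrt\rho\,x_0(t)+u_i(t)+w_i(t),& y_i(t)&=\sigma x_i(t)+v_i(t),
\end{aligned}\tag{1}
$$

with $Q=0$, $R=\varepsilon I$ and $Q_T=\operatorname{diag}(0,W)$. The variables $x_0(1)$ and $v_0(t)$ are $\mathcal N(0,2)$. For $i\in N$, we take $x_i(1)=0$, $w_i(t)\sim\mathcal N(0,1-\rho)$, and $v_i(t)\sim\nu$, where $\nu$ has zero mean and variance $\tau^2$.

The variables $m=y_0(1)/2$ and $X=x_0(1)-m$ are independent standard Gaussians. Put

$$
Z_i=\sqrt\rho\,X+w_i(1),\qquad Y_i=\sigma Z_i+v_i(2),\qquad f_i=\mathbb E[Z_i\mid Y_i],\qquad l_i=\frac{\sigma Y_i}{\sigma^2+\tau^2}.
$$

Then

$$
x_i(3)=a_i\big(Z_i+\sqrt\rho\,m+u_i(1)\big)+u_i(2)+w_i(2).\tag{2}
$$

**Lemma 4.** In (1), the collection $(X,(Z_i,Y_i)_{i\in N})$ is independent of $I_0^s(2)$. At time $1$, every agent's MMSE and LLMS estimates of $x(1)$ equal $\operatorname{vec}(m,0,\dots,0)$. At time $2$, there are deterministic vectors $\beta_0,\dots,\beta_n$ such that, for $i\in N$,

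$$
\begin{aligned}
\mathbb E_{0,2}x^s(1{:}2)&=\beta_0m,&\mathbb E_{i,2}x^s(1{:}2)&=\beta_0m+\beta_if_i,\\
\mathbb L_{0,2}x^s(1{:}2)&=\beta_0m,&\mathbb L_{i,2}x^s(1{:}2)&=\beta_0m+\beta_il_i.
\end{aligned}
$$

*Proof.* Up to invertible linear maps,

$$
I_0^s(1)=m,\qquad I_0^s(2)=(m,v_0(2)),\qquad I_i^s(1)=(m,v_i(1)),\qquad I_i^s(2)=(m,v_0(2),v_i(1),Y_i).
$$

This gives the first two claims. The vector $x^s(1{:}2)$ is linear in the Gaussian variables $m,X,w_1(1),\dots,w_n(1)$. Regressing it on $(m,Z_i)$ leaves a zero-mean remainder independent of $I_i^s(2)$, which gives the rest. ∎

## IV. Main results for Problem 1

### A. The best linear strategy and its MMSE version

For $i\in N$, let $\chi_i(t)=\operatorname{vec}(x_i(t),x_0(1{:}t))$, and let $\chi_i^s(t)$ be its control-free counterpart.

**Theorem 1.** There is a unique best linear strategy $g^A$. It has the form

$$
\begin{aligned}
u_0(t)&=-L_0^c(t)\,\mathbb L_{0,t}x(t),\\
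u_i(t)&=-L_i^c(t)\,\mathbb L_{0,t}x(t)-K_i(t)\big(\mathbb L_{i,t}\chi_i(t)-\mathbb L_{0,t}\chi_i(t)\big),
\end{aligned}\tag{3}
$$

where $K_i(t)=[\,L_i^\ell(t)\ \ M_i(t)\,]$. The matrices $M_i(t)$, constructed in (4) below, depend on the noise only through its covariances. If $i$ has no neighbors, $M_i(t)$ can be taken to act on $x_0(t)$ alone.

*Proof.* By Lemma 1, minimizing $\|z(u)\|^2$ over linear strategies is a finite-dimensional least squares problem with $\mathcal T$ injective. It has a unique solution $u^A$, and its normal equations involve only second moments.

Apply Lemma 3 with the other agents using $g^A$. For $j\ne i$, the processes $x_j,u_j$ are affine in the primitive variables of agents other than $i$. So $\theta_i(t)$ is affine in two groups of variables:

1. $x_0(1)$, $w_0(1{:}t-1)$ and $v_0(1{:}t)$. These are linear functions of $x_0(1{:}t)$ and $I_0(t)$.
2. The major agent's later noises, $w_i(t{:}T-1)$, and the primitive variables of the other minor agents. These have zero mean and are jointly independent of $I_i^s(t)$.

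Hence

$$
\theta_i(t)=M_i(t)x_0^A(1{:}t)+\theta_i^c(t)+\theta_i^\perp(t),\tag{4}
$$

where $\theta_i^c(t)$ is affine in $I_0^s(t)$, and $\theta_i^\perp(t)$ has zero mean and is independent of $I_i^s(t)$. If $i$ has no neighbors, $\theta_i(t)$ involves only $w_i(t{:}T-1)$, $x_0(t{:}T)$ and $u_0(t{:}T-1)$. These are affine in $x_0(t)$, $I_0(t)$ and the second group, which proves the last claim.

Since $u_i^A$ is a best linear response,

$$
u_i^A(t)=-K_i(t)\,\mathbb L_{i,t}\chi_i^A(t)-\theta_i^c(t).\tag{5}
$$

Lemma 2 gives $\mathbb L_{0,t}u^A(t)=-L^c(t)\mathbb L_{0,t}x^A(t)$. Subtracting from (5) its image under $\mathbb L_{0,t}$ now yields (3). ∎

When the coupling graph has no edges, (3) is the form found for Gaussian noise in [4], [7], up to timing conventions.

Define the *filter correction* of minor agent $i$ by

$$
d_i(t)=\mathbb E_{i,t}\chi_i^s(t)-\mathbb L_{i,t}\chi_i^s(t).
$$

It has zero mean and does not depend on the strategy. A Kalman filter and smoother supplied with the actual inputs return

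$$
\chi_i(t)-\chi_i^s(t)+\mathbb L_{i,t}\chi_i^s(t)=\mathbb E_{i,t}\chi_i(t)-d_i(t).
$$

For weights $\alpha\in[0,1]^n$, the *blended estimate*

$$
\hat\chi_i(t)=\mathbb E_{i,t}\chi_i(t)-(1-\alpha_i)d_i(t)
$$

thus puts weight $\alpha_i$ on the MMSE estimate and $1-\alpha_i$ on the Kalman estimate. Define the strategy $g^\alpha$ recursively in $t$ by

$$
\begin{aligned}
u_0(t)&=-L_0^c(t)\,\mathbb E_{0,t}x(t),\\
u_i(t)&=-L_i^c(t)\,\mathbb E_{0,t}x(t)-K_i(t)\big(\hat\chi_i(t)-\mathbb E_{0,t}\hat\chi_i(t)\big).
\end{aligned}\tag{6}
$$

The strategy $g^{\mathbf 1}$ is exactly (3) with every $\mathbb L$ replaced by $\mathbb E$. If $x_0$ is observed without noise, the $M_i$ term vanishes and $g^{\mathbf 1}$ is the optimal strategy of [1, Theorem 2].

### B. Orthogonal projection

Write $z^A=z(u^A)$ and $\zeta_i=\Pi_iz^A$.

**Lemma 5.** For $i\in N$, $\zeta_i$ is a deterministic linear function of $d_i=d_i(1{:}T-1)$. Moreover,

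$$
z(g^\alpha)=(I-\Pi_c)z',\qquad z'=z^A-\sum_{i\in N}\alpha_i\zeta_i.\tag{7}
$$

*Proof.* Let $u_i^A+\delta_i$ be the best response of agent $i$ to $g^A$, with local state $x_i^A+\xi_i$. The difference $\chi_i^A(t)-\chi_i^s(t)$ is affine in $I_i^s(t)$, so $(\mathbb E_{i,t}-\mathbb L_{i,t})\chi_i^A(t)=d_i(t)$. Lemma 3, (4) and (5) give

$$
\delta_i(t)=-L_i^\ell(t)\xi_i(t)-K_i(t)d_i(t),\qquad \xi_i(t+1)=A_{ii}\xi_i(t)+B_{ii}\delta_i(t),\qquad \xi_i(1)=0.\tag{8}
$$

Regard $\delta_i$ as a strategy with all other components zero. Then $\zeta_i=-\mathcal T\delta_i$, and (8) proves the first claim.

Let $u'=u^A+\sum_i\alpha_i\delta_i$, so that $z(u')=z'$. A minor agent affects only its own state, so $x_0'=x_0^A$ and $x_i'=x_i^A+\alpha_i\xi_i$. The blended estimate under $u'$ is therefore

$$
\hat\chi_i'(t)=\mathbb L_{i,t}\chi_i^A(t)+\alpha_id_i(t)+\alpha_i\operatorname{vec}(\xi_i(t),0).
$$

By (5) and (8), $u_i'(t)+K_i(t)\hat\chi_i'(t)=-\theta_i^c(t)$, which is common.

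Now apply the correction of Lemma 2 to $u'$, and call the result $\bar u$. The correction changes actions, states and blended estimates only by common terms. Hence $\bar u_0(t)$ and $\bar u_i(t)+K_i(t)\hat\chi_i(t)$ are common, with $\hat\chi_i$ now evaluated under $\bar u$. They therefore equal their images under $\mathbb E_{0,t}$. Substituting the identity of Lemma 2 gives (6). So $\bar u$ is $g^\alpha$, and (7) follows. ∎

Let $\mathcal F_0$ be the $\sigma$-algebra generated by all primitive variables of the major agent. The *overlap* of a system is the least $\rho\ge0$ such that

$$
\operatorname{var}\big(\mathbb E[d_i\mid\mathcal F_0]\big)\preceq\rho\operatorname{var}(d_i)\qquad\text{for all }i\in N.
$$

It is at most $1$ and does not depend on the cost. It is $0$ in the model of [1]. There, agent $i$ can subtract the contribution of $x_0$ from its observations, so $d_i$ depends only on its own primitive variables.

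**Lemma 6.** Suppose the overlap is at most $\rho$. Let $\lambda\ge\max_i\alpha_i$ be such that, for each $P\in\{Q,R,Q_T\}$ and all vectors $b_i$,

$$
\rho\sum_{i\ne j}\alpha_i\alpha_j\,b_i^\top P_{ij}b_j\le\sum_i\alpha_i(\lambda-\alpha_i)\,b_i^\top P_{ii}b_i,\tag{9}
$$

where indices range over $N$. Put $\gamma=\sum_i\alpha_i\|\zeta_i\|^2$. Then

$$
\Big\|\sum_i\alpha_i\zeta_i\Big\|^2\le\lambda\gamma,\qquad J(g^\alpha)\le J_A^*+(\lambda-2)\gamma-\|\Pi_cz'\|^2,\tag{10}
$$

and $J(g^\alpha)\le\max\{1,(\lambda-1)^2\}\,J_A^*$.

*Proof.* Let $\bar\zeta_i=\mathbb E[\zeta_i\mid\mathcal F_0]$, and define $\bar\delta_i,\bar\xi_i$ likewise. Lemma 5 gives $\|\bar\zeta_i\|^2\le\rho\|\zeta_i\|^2$. The $\zeta_i$ are conditionally independent given $\mathcal F_0$, so $\langle\zeta_i,\zeta_j\rangle=\langle\bar\zeta_i,\bar\zeta_j\rangle$ for $i\ne j$. For all $i,j\in N$,

$$
\langle\bar\zeta_i,\bar\zeta_j\rangle=\mathbb E\Big[\sum_{t<T}\big(\bar\xi_i(t)^\top Q_{ij}\bar\xi_j(t)+\bar\delta_i(t)^\top R_{ij}\bar\delta_j(t)\big)+\bar\xi_i(T)^\top[Q_T]_{ij}\bar\xi_j(T)\Big].
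$$

If $\rho>0$, applying (9) term by term gives

$$
\sum_{i\ne j}\alpha_i\alpha_j\langle\zeta_i,\zeta_j\rangle\le\frac1\rho\sum_i\alpha_i(\lambda-\alpha_i)\|\bar\zeta_i\|^2\le\sum_i\alpha_i(\lambda-\alpha_i)\|\zeta_i\|^2 .
$$

If $\rho=0$, the left side is zero and the final bound still holds. Adding the diagonal terms proves the first inequality in (10). The second follows by expanding (7) and using $\langle z^A,\zeta_i\rangle=\|\zeta_i\|^2$.

For $\lambda\le2$, we obtain $J(g^\alpha)\le J_A^*$. For $\lambda>2$, the Cauchy–Schwarz inequality gives

$$
\gamma^2=\Big\langle z^A,\sum_i\alpha_i\zeta_i\Big\rangle^2\le\lambda\gamma J_A^*.
$$

Thus $\gamma\le\lambda J_A^*$, and $J(g^\alpha)\le(1+\lambda(\lambda-2))J_A^*=(\lambda-1)^2J_A^*$. ∎

### C. The exact worst case

For a graph $G$ on $N$, let $\mathcal W(G)$ be the compact set of $n\times n$ matrices $W\succeq0$ with unit diagonal and $W_{ij}=0$ for distinct nonadjacent $i,j$. Put

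$$
\vartheta=\max_{W\in\mathcal W(G)}\lambda_{\max}(W).
$$

We use the following facts from [11]. This number is the Lovász number of the complement of $G$. It lies between the clique number and the chromatic number of $G$. For a cycle of odd length $k$, it equals $1+1/\cos(\pi/k)$.

With $D=\operatorname{diag}(\alpha)$, define

$$
\lambda(G,\rho,\alpha)=\max_{W\in\mathcal W(G)}\lambda_{\max}\Big(D^{1/2}\big[(1-\rho)I+\rho W\big]D^{1/2}\Big).\tag{11}
$$

**Theorem 2.** Fix $G$, $\rho\in[0,1]$ and $\alpha\in[0,1]^n$, and let $\lambda=\lambda(G,\rho,\alpha)$. Consider all systems, of any dimensions and horizon, with coupling graph contained in $G$, overlap at most $\rho$, and $J_A^*>0$. Over these systems,

$$
\sup\frac{J(g^\alpha)}{J_A^*}=\max\{1,(\lambda-1)^2\}.
$$

In particular,

$$
\sup\frac{J(g^{\mathbf 1})}{J_A^*}=\max\{1,\rho^2(\vartheta-1)^2\}.
$$

The suprema are unchanged if one allows only the scalar systems (1), with $\nu$ a mixture of at most two centered Gaussian laws.

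*Proof.* **Upper bound.** The matrix in (11) has diagonal $\alpha$, so $\lambda\ge\max_i\alpha_i$. Given $P$ and $b_i$ as in (9), let $h_i=|b_i|_{P_{ii}}$. Set $W_{ii}=1$. For $i\neq j$, set $W_{ij}=b_i^\top P_{ij}b_j/(h_ih_j)$ if $h_ih_j>0$, and $W_{ij}=0$ otherwise. Since $P\succeq0$, we have $W\in\mathcal W(G)$ and $b_i^\top P_{ij}b_j=h_iW_{ij}h_j$. Evaluating the quadratic form of the matrix in (11) at $D^{1/2}h$ gives (9), so Lemma 6 applies.

**Lower bound.** With Gaussian noise the overlap is $0$ and $g^\alpha=g^A$. This settles the case $\lambda\le2$, so assume $\lambda>2$.

*Step 1: the system.* Let $W$ attain (11), and put $\Gamma=(1-\rho)I+\rho W$. Let $e$ be a unit eigenvector of $D^{1/2}\Gamma D^{1/2}$ with eigenvalue $\lambda$. For $s>0$, put $a=sD^{1/2}e$. Then

$$
D\Gamma a=\lambda a,\qquad a^\top\Gamma a=\lambda s^2,\qquad |a|\le s .
$$

Consider (1) with these $\rho,a,W$ and with $\sigma=1$.

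By Lemma 4, $d_i(1)=0$, and $d_i(2)$ is a deterministic vector times $f_i-l_i$. Also,

$$
\mathbb E[f_i-l_i\mid\mathcal F_0]=\mathbb E[\psi(Z_i)\mid X],\qquad \psi(Z_i)=\mathbb E[f_i-l_i\mid Z_i].
$$

The standard Gaussians $X,Z_i$ have correlation $\sqrt\rho$, so conditioning on $X$ multiplies the $k$th Hermite coefficient of $\psi$ by $\rho^{k/2}$. Since $\psi(Z_i)$ has zero mean,

$$
\|\mathbb E[\psi(Z_i)\mid X]\|^2\le\rho\|\psi(Z_i)\|^2\le\rho\|f_i-l_i\|^2.
$$

The overlap is therefore at most $\rho$.

*Step 2: the two costs.* By (3), (6) and Lemma 4, $g^A$ and $g^\alpha$ use the same common action $u(1)$ and the same $u_0(2)$. Both have

$$
u_i(2)=c_i-k_i\hat Z_i,
$$

with the same common terms $c_i$ and the same constants $k_i$. Here $\hat Z_i=l_i$ for $g^A$, and $\hat Z_i=l_i+\alpha_i(f_i-l_i)$ for $g^\alpha$. By (2) and independence, both costs have the form

$$
J_0+\mathbb E|a\circ Z-k\circ\hat Z|_W^2+\varepsilon\|k\circ\hat Z\|^2,\tag{12}
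$$

where $J_0\ge0$ is the contribution of $w(2)$ and the common terms.

Since $g^A$ is the best linear strategy, its common terms do at least as well as $u(1)=0$, $u_0(2)=0$, $c_i=-a_i\sqrt\rho\,m$. Thus $J_0\le n+\varepsilon s^2$.

Put $r=1/(1+\tau^2)$. For $\hat Z=l$, expression (12) equals

$$
J_0+a^\top\Gamma a-2r\,k^\top\Gamma a+r\,k^\top\big[(1+\varepsilon)I+r(\Gamma-I)\big]k .
$$

Optimality of $g^A$ forces

$$
k=\big[(1+\varepsilon)I+r(\Gamma-I)\big]^{-1}\Gamma a.
$$

*Step 3: rare large outliers.* Take

$$
\nu=(1-\eta)\mathcal N(0,\eta^2)+\eta\,\mathcal N(0,\eta^{-2})
$$

and let $\eta\downarrow0$. Then $\tau^2\ge1/\eta$, so $\|l_i\|^2=r\to0$ and $k\to\Gamma a/(1+\varepsilon)$.

Let $\operatorname{cl}$ denote clipping to $[-\eta^{-1/4},\eta^{-1/4}]$. Conditioning on the mixture component gives

$$
\|Z_i-f_i\|^2\le\|Z_i-\operatorname{cl}Y_i\|^2\le2\|Z_i-\operatorname{cl}Z_i\|^2+2\eta^2+2\eta(1+\eta^{-1/2})\to0.
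$$

So, in mean square, $k\circ\hat Z\to0$ under $g^A$, and $k\circ\hat Z\to\frac{\lambda}{1+\varepsilon}\,a\circ Z$ under $g^\alpha$. Since $\mathbb E|a\circ Z|_W^2=a^\top\Gamma a=\lambda s^2$,

$$
\liminf_{\eta\downarrow0}\frac{J(g^\alpha)}{J_A^*}\ge\Big(\frac{\lambda}{1+\varepsilon}-1\Big)^2\frac{\lambda s^2}{\lambda s^2+n+\varepsilon s^2}.
$$

Let $s\to\infty$ and $\varepsilon\downarrow0$. ∎

**Corollary 1.** With no restriction on the overlap, $J(g^{\mathbf 1})\le J_A^*$ holds for all systems with coupling graph contained in $G$ if and only if $G$ is bipartite. The worst-case ratio is $(n-1)^2$ for the complete graph with $n\ge2$, and $1/\cos^2(\pi/n)$ for a cycle of odd length $n$.

*Proof.* Take $\rho=1$ in Theorem 2. A bipartite graph has $\vartheta\le2$. Any other graph contains an odd cycle, and $\vartheta$ does not decrease when vertices or edges are added, so $\vartheta>2$. The two values follow from the facts quoted above. ∎

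**Remark 1.** The lower bound does not depend on how $g^A$ is written in terms of state estimates. By Lemma 4, any such expression has $-k_il_i$ as its non-common part at time $2$, and the replacement turns this into $-k_if_i$.

**Remark 2.** Some costs are harmless on every graph. Suppose that the minor-agent block of each of $Q,R,Q_T$ is a sum of positive semidefinite matrices, each involving at most two agents. Formation costs built from terms $|x_i-x_j|^2$ have this property. Each summand $P$ satisfies $2b_i^\top P_{ij}b_j\le|b_i|^2_{P_{ii}}+|b_j|^2_{P_{jj}}$. So (9) holds with $\rho=1$, $\alpha=\mathbf 1$ and $\lambda=2$, and $J(g^{\mathbf 1})\le J_A^*$.

### D. A blend with guaranteed improvement

Partition $\mathcal T^\top\mathcal T$ into blocks by agent, including agent $0$. Let $\mu>0$ be the largest number for which $\mathcal T^\top\mathcal T$ dominates $\mu$ times its block diagonal part. It depends only on $A,B,Q,R,Q_T$ and $T$.

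**Theorem 3.** Let the coupling graph be contained in $G$ and the overlap be at most $\rho\in[0,1]$. Put $\Lambda=1+\rho(\vartheta-1)$ and $\alpha=\mathbf 1/\Lambda$. Then

$$
J_A^*-J(g^\alpha)\ge\frac{\mu}{\Lambda+2}\,(J_A^*-J^*).
$$

*Proof.* Here $\lambda(G,\rho,\alpha)=1$. With $b=\|\Pi_cz'\|$, (10) gives $J_A^*-J(g^\alpha)\ge\gamma+b^2$. By (7) and (10), $\|\Pi_0z^A\|\le\|\Pi_cz^A\|\le b+\sqrt\gamma$. Therefore

$$
\sum_{i\in N_0}\|\Pi_iz^A\|^2\le\Lambda\gamma+(b+\sqrt\gamma)^2\le(\Lambda+2)(\gamma+b^2).
$$

Let $e=\sum_{i\in N_0}e_i$, with $e_i\in\mathcal U_i$, be the projection of $z^A$ onto the image under $\mathcal T$ of all strategies. Then $J_A^*-J^*=\|e\|^2$ and $\mu\sum_i\|e_i\|^2\le\|e\|^2$. Hence

$$
\|e\|^2=\sum_{i\in N_0}\langle\Pi_iz^A,e_i\rangle\le\Big(\sum_{i\in N_0}\|\Pi_iz^A\|^2\Big)^{1/2}\frac{\|e\|}{\sqrt\mu}.
$$

Combining these inequalities proves the claim. ∎

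One may always take $\rho=1$, which gives the weight $1/\vartheta$. This blend strictly improves on $g^A$ whenever any strategy does. With a single minor agent it is the plain replacement, and it recovers at least the fraction $\mu/3$ of the gap.

## V. Main results for Problem 2

If all primitive variables are Gaussian, $g^A$ is certainty equivalent by Theorem 1. We show that no other scalar law for the minor agents' sensor noise guarantees a certainty equivalent strategy as good as $g^A$.

**Lemma 7.** Let $X\sim\mathcal N(0,1)$. Let $V$ be a real, non-Gaussian variable independent of $X$, with zero mean and finite variance. For all sufficiently large $\sigma$, the variable

$$
\Phi_\sigma(X)=\mathbb E\big[\,\mathbb E[X\mid\sigma X+V]\,\big|\,X\big]
$$

is not almost surely a constant multiple of $X$.

See Appendix B for the proof, which needs neither a density nor higher moments.

**Theorem 4.** Let $\nu$ be any non-Gaussian law on $\mathbb R$ with zero mean and finite variance. There is $\kappa>0$ with the following property. For every $n$, there is a scalar system with $n$ minor agents and $T=3$, in which the minor agents' sensor noise has law $\nu$ and all other primitive variables are Gaussian, such that

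$$
J(g)\ge\kappa\,n\,J_A^*>0
$$

for every certainty equivalent strategy $g$.

*Proof.* Use (1) with $\rho=1$, $a=\mathbf 1$, $W=\mathbf 1\mathbf 1^\top$ and $\varepsilon=1$. Fix $\sigma$ as in Lemma 7, independently of $n$. Then $Z_i=X$ and $w_i=0$.

Consider the linear strategy with $u_i(2)=-y_i(2)/\sigma$ for $i\in N$ and all other actions zero. It gives $x_i(3)=-v_i(2)/\sigma$, so

$$
J_A^*\le n\tau^2/\sigma^2+n(2+\tau^2/\sigma^2)=2n(1+\tau^2/\sigma^2).
$$

Also $J_A^*>0$, since the minimum is attained, $R\succ0$, and the zero strategy has positive cost.

Now let $g$ be certainty equivalent. By Lemma 4, $u(1)$ is common and $u_i(2)=c_i-k_if_i$, with $c_i$ common and $k_i$ constant. By (2),

$$
\sum_ix_i(3)=nX-\sum_ik_if_i+c
$$

for a common variable $c$. Its conditional expectation given $(X,I_0^s(2))$ is $nX-(\sum_ik_i)\Phi_\sigma(X)+c$. The variables $X$ and $\Phi_\sigma(X)$ have zero mean and are independent of $c$. Jensen's inequality gives

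$$
J(g)\ge n^2\beta,\qquad\beta=\min_{b\in\mathbb R}\|X-b\,\Phi_\sigma(X)\|^2 .
$$

Lemma 7 shows that $\beta>0$. Take $\kappa=\beta/(2+2\tau^2/\sigma^2)$. ∎

## VI. Discussion and conclusion

When the major agent's state is observed exactly, the filter corrections of different minor agents are independent and their benefits add. When it is observed in noise, several agents may correct the same hidden error, each with gains that presume the others have not changed. The Lovász number measures the largest overcorrection that the coupling graph permits, and blending with weight $1/\vartheta$ prevents it.

Theorem 4 has a different cause. In that example the agents' estimates are averaged through the cost. Independent errors cancel, leaving the conditional bias of the estimator. The bias of an LLMS estimate is linear, so a gain can undo it. By Lemma 7, the bias of the MMSE estimate is nonlinear, and no gain can.

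Several questions remain. The lower bound in Theorem 2 uses rare large outliers, and the exact ratio for narrower classes, such as log-concave noise, is not determined here. The constant $\mu$ in Theorem 3 may depend on the horizon. Finally, we do not know whether Lemma 7 holds for every $\sigma>0$.

## Appendix A: Proofs of Lemmas 2 and 3

*Lemma 2.* The noise $w(t)$ has zero mean and is independent of $(x(t),u(t))$. The usual completion of squares gives

$$
J(u)=J^s+\sum_{t<T}\mathbb E|u(t)+L^c(t)x(t)|^2_{\Delta^c(t)},
$$

where $J^s$ does not depend on $u$. Split $u(t)+L^c(t)x(t)$ into its image under $\mathbb E_{0,t}$ and an orthogonal remainder. Adding a common process changes this vector by a common term, so the remainder is unchanged. There is exactly one recursive choice of $c(1),c(2),\dots$ that makes every image zero. It is the unique minimizer because $\Delta^c(t)\succ0$. The same argument applies to $\mathbb L_{0,t}$ and affine corrections. ∎

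*Lemma 3.* For $j\ne i$, the processes $x_j,u_j$ do not depend on $u_i$. With sums over $j\in N_0\setminus\{i\}$, put

$$
e(t)=A_{i0}x_0(t)+B_{i0}u_0(t)+w_i(t),\qquad q(t)=\sum_jQ_{ij}x_j(t),\qquad r(t)=\sum_jR_{ij}u_j(t).
$$

Starting from $p(T)=\sum_j[Q_T]_{ij}x_j(T)$, define backward in time

$$
\begin{aligned}
h(t)&=S_i^\ell(t+1)e(t)+p(t+1),\\
\theta_i(t)&=\Delta_i^\ell(t)^{-1}\big(r(t)+B_{ii}^\top h(t)\big),\\
p(t)&=q(t)+A_{ii}^\top h(t)-L_i^\ell(t)^\top\Delta_i^\ell(t)\theta_i(t).
\end{aligned}
$$

Then $\theta_i(t)$ has the stated dependence. Let $V_t(x)=|x|^2_{S_i^\ell(t)}+2x^\top p(t)$. Expanding both sides shows that, for all vectors $x,u$,

$$
\begin{aligned}
&|x|^2_{Q_{ii}}+2x^\top q(t)+|u|^2_{R_{ii}}+2u^\top r(t)+V_{t+1}\big(A_{ii}x+B_{ii}u+e(t)\big)\\
&\qquad=|u+L_i^\ell(t)x+\theta_i(t)|^2_{\Delta_i^\ell(t)}+V_t(x)+(\text{terms free of }x,u).
\end{aligned}
$$

This identity holds on each sample path. Summing over $t$, the cost equals

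$$
\sum_{t<T}\mathbb E|u_i(t)+L_i^\ell(t)x_i(t)+\theta_i(t)|^2_{\Delta_i^\ell(t)}
$$

plus a term that does not depend on $u_i$.

A change of $u_i$ changes the vector inside the norm by a function of $I_i^s(t)$. Its component orthogonal to such functions is therefore fixed. The other component vanishes for all $t$ exactly under the stated recursion. For linear responses, use affine functions and $\mathbb L_{i,t}$. ∎

## Appendix B: Proof of Lemma 7

Let $V$ have law $\nu$, variance $\tau^2>0$ and characteristic function $\varphi$. Put $S=\sigma X$, $Y=S+V$ and $f(Y)=\mathbb E[S\mid Y]$, and let $p$ be the density of $S$. Suppose that, for an unbounded set of $\sigma\ge1$,

$$
\mathbb E[f(Y)\mid S]=cS
$$

with $c$ depending on $\sigma$. We show that $V$ is Gaussian. Below, $C$ denotes constants that depend only on $\tau$.

*Step 1: an identity for the nonlinear part.* Since $c\sigma^2=\mathbb E[Sf(Y)]=\|f(Y)\|^2$, we have $0\le c\le1$. The variable $p(y-V)$ is a decreasing function of $|y-V|$, so the two are nonpositively correlated. Hence

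$$
|f(y)|\le\frac{\mathbb E[\,|y-V|\,p(y-V)]}{\mathbb E[p(y-V)]}\le\mathbb E|y-V|\le|y|+\tau .
$$

Thus $h(y)=f(y)-cy$ satisfies $|h(y)|\le2|y|+\tau$. By hypothesis,

$$
\mathbb E[h(s+V)]=0\quad\text{for almost every }s.\tag{13}
$$

It follows that $\mathbb E[h(Y)f(Y)]=\mathbb E[h(Y)S]=0$, and therefore

$$
\|h(Y)\|^2=-c\,\mathbb E[h(Y)V].\tag{14}
$$

*Step 2: the nonlinear part is exponentially small.* The function $\varphi$ is twice continuously differentiable, and $\operatorname{Re}\varphi(\omega)\ge1-\tau^2\omega^2/2\ge1/2$ for $|\omega|\le1/\tau$. Fix a smooth cutoff $q$ supported in $[-1/\tau,1/\tau]$, with $q=1$ for $|\omega|\le1/(2\tau)$.

Use the Fourier transform $\hat k(\omega)=\int e^{\mathrm i\omega s}k(s)\,ds$. Write $p=p_1+p_2$, where

$$
\hat p_1=q\,e^{-\sigma^2\omega^2/2},\qquad\hat p_2=(1-q)\,e^{-\sigma^2\omega^2/2}.
$$

The Cauchy–Schwarz inequality and Plancherel's theorem give

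$$
\int(1+|s|)|k(s)|\,ds\le C\big(\|\hat k\|_{L^2}+\|\hat k''\|_{L^2}\big).\tag{15}
$$

Let $k$ have transform $\hat p_1/\varphi$, extended by zero outside $[-1/\tau,1/\tau]$. This transform is $C^2$ with compact support, so the left side of (15) is finite. Moreover, $p_1=k*\nu$. By Fubini's theorem and (13), for every $v$,

$$
\int h(v+s)p_1(s)\,ds=\int k(s)\,\mathbb E[h(v+s+V)]\,ds=0 .
$$

The function $\hat p_2$ vanishes for $|\omega|\le1/(2\tau)$. It and its second derivative are bounded by $C\sigma^4(1+\omega^2)e^{-\sigma^2\omega^2/2}$. Applying (15) to $p_2$ gives

$$
|\mathbb E[h(v+S)]|=\Big|\int h(v+s)p_2(s)\,ds\Big|\le C(1+|v|)\,\sigma^4e^{-\sigma^2/(8\tau^2)} .
$$

Conditioning on $V$ in (14), we obtain

$$
\|h(Y)\|^2\le C\sigma^4e^{-\sigma^2/(8\tau^2)}.\tag{16}
$$

*Step 3: this forces a Gaussian law.* Let $r=\sigma^2/(\sigma^2+\tau^2)$. The projection of $f(Y)$ onto the multiples of $Y$ is $rY$, so $\|f(Y)-rY\|\le\|h(Y)\|$. On the other hand,

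$$
\mathbb E\big[(f(Y)-rY)e^{\mathrm i\omega Y}\big]=\mathbb E\big[((1-r)S-rV)e^{\mathrm i\omega Y}\big]=\mathrm i\,r\,e^{-\sigma^2\omega^2/2}\big(\tau^2\omega\varphi(\omega)+\varphi'(\omega)\big).
$$

Together with (16), this gives

$$
|\tau^2\omega\varphi(\omega)+\varphi'(\omega)|^2\le C\sigma^4\exp\Big(\sigma^2\Big(\omega^2-\frac1{8\tau^2}\Big)\Big).
$$

Let $\sigma\to\infty$ along the given set. Then $\varphi'(\omega)=-\tau^2\omega\varphi(\omega)$ for $\omega^2<1/(8\tau^2)$, so $\varphi(\omega)=e^{-\tau^2\omega^2/2}$ near zero. Hence all moments of $V$ exist and equal those of $\mathcal N(0,\tau^2)$. The Gaussian law is determined by its moments, so $V$ is Gaussian, a contradiction. ∎
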